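# The Price of Decision-Blind Scenario Generation in Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A scenario generator can be trained with or without knowledge of the optimization problem that will use its samples. The value of this knowledge is usually attributed to limited capacity or misspecification. We show that it persists with a correct model and unlimited capacity and computation, and we determine its size. Suppose that contexts have dimension $k$, outcomes have dimension $d$, the conditional density is $\beta$-smooth in the context, and losses are Lipschitz. Flow matching with decision-dependent endpoint weights attains the regret exponent $\beta/(2\beta+k)$. The best exponent for any generator that does not see the loss is exactly

$$\min\Big\{\frac{\beta}{2\beta+k},\ \ \frac1d+\frac{2}{k+4+2k/d}\Big\}.$$

Both exponents double for strongly convex problems. When the conditional law is affine in $k$ binary features, the gap is exponential: a fixed level of regret takes $O(k)$ observations with the loss and $e^{\Omega(k)}$ without it.

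## 1 Introduction

In a generate-then-optimize pipeline, a model produces scenarios for the current context and a solver minimizes their average cost. Much of the appeal lies in reuse. The generator can be trained once, before anyone has specified the problems it will serve.

Xie et al. [1] argue that this separation causes an objective mismatch, because training does not know which errors will affect the decision. Their Decision-Weighted Flow Matching (DW-FM) passes that information to the generator through weights on the training endpoints. They locate the benefit in limited capacity and illustrate it with a two-element model class. For correctly specified parametric models, the known comparison runs the other way: estimating first and optimizing afterwards is asymptotically better than integrated training [2].

These findings suggest that the mismatch is a defect of particular training losses or architectures, which a better general-purpose generator would remove. We therefore ask: *if the model is correct and any training procedure is allowed, does a generator still need to know the decision problem, and how much does it lose by not knowing?*

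We find that it does. Efficient regression on the context gives some observations negative weight, whereas a generator must output a probability law. A generator that knows the loss can cancel negative weight on one outcome against positive weight on other outcomes with similar costs. A generator that does not know the loss can safely cancel only between outcomes that are close in space. In high dimension, there are too few such pairs.

Our contributions are the following.

- We determine the minimax regret exponent of decision-blind generation in every context and outcome dimension, for Lipschitz and for strongly convex problems (Theorem 5.2). The lower bound covers all generators. A new two-component generator attains it.
- We show that decision-dependent endpoint weights remove the entire polynomial gap, with no change to the flow-matching labels or the solver (Theorem 5.1).
- We prove an exponential separation in sample complexity for affine models with two actions (Theorem 5.4). If pseudorandom functions exist, polynomial-time generators fail even on laws and losses with short descriptions (Corollary 5.5).

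## 2 Related Work

**Decision-Focused Learning and Stochastic Optimization.** Training through the downstream cost was developed for predictive models [3, 4] and later for generators [1, 5, 6]. Elmachtoub et al. [2] and Hu et al. [7] identify well-specified settings that favor decision-blind estimation. These are, respectively, fixed parametric families with large samples and linear objectives. Omniprediction [8] constructs one predictor for a prescribed family of losses, judged against a benchmark class. We compare the best blind generator with the best aware one over the same statistical model.

**Conditional Generative Models for Decision Making.** The closest work is by Hong, Huang and Li [9]. They prove an $n^{-4/(k+4)}$ regret lower bound for nonnegative weights that depend only on the contexts, and they study generation as an alternative that preserves convexity. Their lower bound does not cover procedures that inspect the outcomes or create new ones. Ours does, and our strongly convex exponent decreases to theirs as $d\to\infty$.

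Guarantees for generators usually pass through a distributional distance. For densities that are also $\alpha$-smooth in the outcome, Tang, Lin and Yang [10] bound the Wasserstein error of conditional diffusion models by $\widetilde O(n^{-\beta/(2\beta+k)}+n^{-(\alpha+1)/(2\alpha+d+k\alpha/\beta)})$. The second exponent tends to $1/d$ as $\alpha\to0$, whereas our second exponent is strictly larger.

**Plug-in Estimation and Positivity.** Bickel and Ritov [11] showed that one rate-optimal density estimator cannot be plugged efficiently into all bounded linear functionals. We impose no requirement of distributional fit, so our obstruction is different. Saturation of positive *linear* operators at order two is classical [12].

Our proofs borrow calibration weighting [13], stratified quadrature and its lower bound [14, 15], the dyadic bound on Wasserstein distance [16], and the use of polynomial identities in minimax lower bounds [17].

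## 3 Problem Formulation

The context $X$ is uniform on the unit torus $\mathbb T^k$. Given $X=x$, the outcome $S\in\mathcal S=[0,1]^d$ has law $q_x^\star$. We observe $n$ independent pairs $\mathcal D=\{(X_i,S_i)\}_{i=1}^n$. Write $q(f)=\int f\,dq$ and $\|q\|_{\mathcal F}=\sup_{f\in\mathcal F}|q(f)|$.

A *generator* is any measurable, possibly randomized map from $(\mathcal D,x)$ to a probability law $\widehat q_x$ on $\mathcal S$. This includes the empirical law of finitely many generated scenarios. For a loss $\ell_x(z,s)$, let $R_x(z;q)=q(\ell_x(z,\cdot))$. The solver returns any minimizer $\widehat z_x$ of $R_x(\cdot;\widehat q_x)$ over $\mathcal Z$, and incurs

$$\mathrm{Reg}_x=R_x(\widehat z_x;q_x^\star)-\min_{z\in\mathcal Z}R_x(z;q_x^\star).$$

**Assumption 3.1 (Smooth dependence on the context).** Fix $\beta>2$. The class $\mathcal P_\beta$ consists of conditional densities with $1/2\le q^\star(s\mid x)\le3/2$ and $\|q^\star(s\mid\cdot)-1\|_{C^\beta}\le1$ for every $s$.

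The Hölder norm is the maximum of the sup norms of the partial derivatives through order $\lceil\beta\rceil-1$ and the Hölder constants of the highest ones. For $\beta\le2$, ordinary local averaging already attains the regression rate.

Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions from $\mathcal S$ to $[-1,1]$.

**Assumption 3.2 (Decision problems).** The set $\mathcal Z$ is a compact subset of $[-1,1]^{m'}$ for some $m'\le m$, where $m$ is fixed. We consider two classes, each with a family $\mathcal F_x$ of test functions.

- In $\mathcal L_1$, the tests are the losses $\ell_x(z,\cdot)$.
- In $\mathcal L_2$, the set $\mathcal Z$ is convex and $\ell_x(\cdot,s)$ is differentiable and $1/2$-strongly convex. The tests are the partial derivatives $\partial_{z_j}\ell_x(z,\cdot)$.

In both classes the loss is bounded, and the tests belong to $\mathrm{BL}$ and are $1$-Lipschitz in $z$.

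**Definition 3.3 (Aware and blind minimax regret).** For $p\in\{1,2\}$, let

$$\mathfrak R^{\rm aware}_{n,p}=\sup_{\ell\in\mathcal L_p}\ \inf_{\widehat q}\ \sup_{q^\star\in\mathcal P_\beta}\mathbb E[\mathrm{Reg}_X],\qquad
\mathfrak R^{\rm blind}_{n,p}=\inf_{\widehat q}\ \sup_{\ell\in\mathcal L_p}\ \sup_{q^\star\in\mathcal P_\beta}\mathbb E[\mathrm{Reg}_X].$$

The expectation covers the data, the generator's randomness and an independent test context.

The two quantities differ only in whether the generator may depend on the loss. In both, the loss is fixed before the data are drawn. A blind generator is therefore not required to be accurate for all losses on the same sample.

**Proposition 3.4.** *For $\ell\in\mathcal L_1$, $\mathrm{Reg}_x\le2\|\widehat q_x-q_x^\star\|_{\mathcal F_x}$. For $\ell\in\mathcal L_2$, $\mathrm{Reg}_x\le m\|\widehat q_x-q_x^\star\|_{\mathcal F_x}^2$.*

The first inequality is the decision-discrepancy bound of [1]. The second is a standard perturbation bound of the kind used in their Appendix C.

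## 4 Decision-Aware and Decision-Blind Generators

Define two exponents and two bandwidths:

$$r=\frac{\beta}{2\beta+k},\qquad a=\frac1d+\frac2{k+4+2k/d},\qquad h=n^{-1/(2\beta+k)},\qquad b_\star=n^{-1/(k+4+2k/d)}.$$

They satisfy

$$h^\beta=(nh^k)^{-1/2}=n^{-r},\qquad n^{-1/d}b_\star^2=(nb_\star^k)^{-1/2-1/d}=n^{-a}.\tag{1}$$

Fix a smooth kernel $K$ supported in $[-1/4,1/4]^k$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $t\le1$, put $K_t=t^{-k}K(\cdot/t)$ and define the signed measure

$$\widetilde q_x^{\,t}=\frac1n\sum_{i=1}^nK_t(X_i-x)\,\delta_{S_i}.$$

### 4.1 From Signed Regression to Endpoint Weights

Given the loss and a query context $x$, solve the convex program

$$w(x)\in\operatorname*{arg\,min}_{w\ge0,\ \sum_iw_i=1}\Big\|\sum_iw_i\delta_{S_i}-\widetilde q_x^{\,h}\Big\|_{\mathcal F_x}.\tag{2}$$

Then minimize the endpoint-weighted flow-matching loss

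$$\sum_iw_i(x)\,\mathbb E\big\|v\big(T,(1-T)S_0+TS_i\big)-(S_i-S_0)\big\|^2,$$

where $S_0$ is standard Gaussian and $T$ is uniform on $[0,1]$. The unrestricted minimizer generates the marginal laws of the interpolation [18]. Its terminal law is therefore $\widehat q_x=\sum_iw_i(x)\delta_{S_i}$.

As in DW-FM, the decision problem enters only through endpoint weights. Here the weights depend on the query and come from calibration.

### 4.2 A Two-Component Blind Generator

Let $b=\min\{h,b_\star\}$ and $\varepsilon=k^2b^2$. Let $A$ average a function of the context over $x+[-b,b]^k$, and put $B=A+(I-A)/\varepsilon$. Applying these operators in $x$ gives

$$q_x^\star=(1-\varepsilon)\mu+\varepsilon\nu,\qquad \mu=Aq_x^\star,\qquad\nu=Bq_x^\star.\tag{3}$$

Taylor's theorem and symmetry give $\|(I-A)g\|_\infty\le(\varepsilon/2)\|g\|_{C^2}$. Since $\mu$ has density at least $1/2$, it follows that $\nu$ is a probability law.

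Observations with nearby contexts are exact samples from $\mu$. The law $\nu$ is harder to estimate, but its error is multiplied by $\varepsilon$. We use two independent samples of size $n$, which affects only constants. The first supplies all kernel estimates.

**Estimating $\mu$.** Divide $\mathcal S$ into $G^d$ equal cubes, where $G=\lfloor(nb^k/\log^5n)^{1/d}\rfloor$. For each cube $Q$, let $\pi_Q=A\widetilde q_x^{\,h}(Q)$. Let $\mu_Q$ be the empirical law of the second-sample outcomes that lie in $Q$ and have contexts in $x+[-b,b]^k$. Let $\widehat\mu$ be $\sum_Q\pi_Q\mu_Q$, normalized to have mass one. If some $\pi_Q\le0$ or some $\mu_Q$ is undefined, use a fixed law.

**Estimating $\nu$.** Let $\mathcal Q_j$ be the dyadic cubes of side $2^{-j}$. Put $L=\lfloor d^{-1}\log_2n\rfloor$ and $h_j=(2^{jd}/n)^{1/(2\beta+k)}$. Among probability laws $\nu'$ on the centers of $\mathcal Q_L$, let $\widehat\nu$ minimize

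$$\Gamma(\nu')=\sum_{j=1}^L2^{-j}\sum_{Q\in\mathcal Q_j}\big|\nu'(Q)-B\widetilde q_x^{\,h_j}(Q)\big|.$$

The generator outputs $\widehat q_x=(1-\varepsilon)\widehat\mu+\varepsilon\widehat\nu$.

## 5 Theoretical Analysis

In Sections 5.1 and 5.2, $n$ is sufficiently large and the constants $c,C>0$ depend only on $k,d,\beta,m$.

### 5.1 Regret of Decision-Aware Generation

**Theorem 5.1.** *For $p\in\{1,2\}$,*

$$c\,n^{-pr}\le\mathfrak R^{\rm aware}_{n,p}\le n^{-pr}(\log n)^C.$$

*The generator of Section 4.1 attains the upper bound.*

This is the classical regression exponent [19], and it does not involve $d$. When the loss is known, the requirement to output a probability law has no polynomial cost.

The proof needs only that the tests are bounded and have a net of polynomial size. By taking a union of test families, one generator can therefore serve any bounded, Lipschitz-parametrized, finite-dimensional family of problems at this rate.

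### 5.2 The Exact Exponent for Decision-Blind Generation

**Theorem 5.2.** *For all $k,d\ge1$, $\beta>2$ and $p\in\{1,2\}$,*

$$n^{-p\min\{r,a\}}\,e^{-C\sqrt{\log n}}\ \le\ \mathfrak R^{\rm blind}_{n,p}\ \le\ n^{-p\min\{r,a\}}(\log n)^C.$$

*The generator of Section 4.2 attains the upper bound for both values of $p$.*

Theorems 5.1 and 5.2 show that blindness multiplies minimax regret by $n^{p(r-a)_++o(1)}$. This factor is polynomial exactly when $a<r$. That happens for sufficiently large $\beta$ if and only if $k(d^2-4)>8d$. Beyond this point, additional smoothness in the context does not improve the blind exponent.

The exponent $a$ strictly exceeds both $1/d$ and $2/(k+4)$. For $p=1$, the comparison is as follows.

| Approach | Exponent | Value at $k=d=\beta=10$ |
|---|---|---|
| Wasserstein bound of [10], as $\alpha\to0$ | $\min\{r,1/d\}$ | 0.100 |
| Nonnegative kernel averaging | $2/(k+4)$ | 0.143 |
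| Best decision-blind generator | $\min\{r,a\}$ | 0.225 |
| Decision-dependent endpoint weights | $r$ | 0.333 |

The second identity in (1) describes the tradeoff behind the lower bound. A generator that draws on contexts at distance $b$ has bias $b^2$ in features that vary at the unresolved outcome scale $n^{-1/d}$. A Lipschitz loss turns this into error $n^{-1/d}b^2$. To avoid that bias, the generator must place substantial mass near about $nb^k$ observed outcomes. It then has quadrature error $(nb^k)^{-1/2-1/d}$. The main work is to prove that every generator, including nonlinear ones, faces this choice.

The gap also survives smoothness in the outcome.

**Corollary 5.3.** *Restrict $\mathcal P_\beta$ to densities with $\|q^\star-1\|_{C^\beta}\le1$ jointly in $(x,s)$. If $d>10k\beta$, the blind minimax regret is at least $c\,n^{-p(2/(k+4)+8k\beta/d)}$. It is therefore polynomially larger than the aware minimax regret for all sufficiently large $d$.*

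### 5.3 An Exponential Separation in Affine Models

Now let $X$ be uniform on $\{\pm1\}^k$ and let $\mathcal S=\{\pm1\}^{k+1}$. Call a conditional law *affine* if $x\mapsto q_x^\star(\{s\})$ is affine for every $s$.

**Theorem 5.4.** *Consider affine laws and two-action problems with losses in $[0,1]$.*

1. *Use the weights (2), with the two losses as tests and with $\frac1n\sum_i(1+\langle X_i,x\rangle)\delta_{S_i}$ in place of $\widetilde q_x^{\,h}$. Then $\mathbb E[\mathrm{Reg}_X]\le14\sqrt{k/n}$ for every law and loss.*
2. *If $2n\le e^{k/50}$, every blind generator has $\mathbb E[\mathrm{Reg}_X]\ge1/24$ for some law and loss.*

The hard instances use a large random table. Against efficient generators, the table can be replaced by a short key.

**Corollary 5.5.** *Assume that pseudorandom functions exist [20]. Fix a polynomial-time blind generator that uses polynomially many observations and outputs a list of scenarios. For all sufficiently large powers of two $k$, it has expected regret at least $1/25$ on some affine law and two-action loss. The law is sampled, and the loss evaluated, by circuits of size polynomial in $k$.*

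## 6 Conclusion

Objective mismatch can be a statistical limit of the generate-then-optimize pipeline itself. Even with a correct model, withholding the loss can cost a polynomial factor in regret in fixed dimension, and an exponential factor in sample size as the dimension grows. We identified the exact exponent of the first cost and a generator that attains it. In both settings, endpoint weights carry enough information about the decision problem to close the gap.

## Appendix A. Technical Proofs

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\log^2n}$. This property is preserved under polynomially many intersections. The symbol $\lesssim$ hides powers of $\log n$, and $|Q|$ denotes volume. All upper bounds are uniform in the context, the law and the loss.

### A.1 Proof of Proposition 3.4

Write $R=R_x(\cdot;q_x^\star)$, $\widehat R=R_x(\cdot;\widehat q_x)$, $D=R-\widehat R$ and $e=\|\widehat q_x-q_x^\star\|_{\mathcal F_x}$. Let $z^\star$ minimize $R$. Then

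$$\mathrm{Reg}_x=[\widehat R(\widehat z_x)-\widehat R(z^\star)]+[D(\widehat z_x)-D(z^\star)].$$

In $\mathcal L_1$, the two brackets are at most $0$ and $2e$. In $\mathcal L_2$, put $u=\|\widehat z_x-z^\star\|$. Strong convexity bounds the first bracket by $-u^2/4$. Since $\|\nabla D\|\le\sqrt m\,e$ on $\mathcal Z$, the second is at most $\sqrt m\,eu$. Their sum is at most $me^2$. $\square$

### A.2 Proof of Theorem 5.1

**Lemma A.1.** *Let $U\in\{I,A,B\}$, with $j=2$ for $U=B$ and $j=0$ otherwise. Let $t\in[h,1]$, and let $f$ be a fixed function with $|f|\le1_Q$, where $nt^k|Q|\ge1$. Then, w.o.p.,*

$$\big|U\widetilde q_x^{\,t}(f)-Uq_x^\star(f)\big|\le C|Q|\,t^{-j}\Big(t^\beta+\frac{\log^2n}{\sqrt{nt^k|Q|}}\Big).$$

*Proof.* We have $\|Ug\|_\infty\le\frac32\|g\|_{C^j}$. By Taylor's theorem and the vanishing moments, smoothing $q^\star(s\mid\cdot)$ with $K_t$ changes it by at most $Ct^{\beta-j}$ in $C^j$. This bounds the bias.

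Each summand is bounded by $Ct^{-k-j}$. Since $b\le t$, it is nonzero with probability at most $Ct^k|Q|$. Put $N=nt^k|Q|$. Bernstein's inequality bounds the deviation w.o.p. by $C|Q|t^{-j}(N^{-1/2}\log n+N^{-1}\log^2n)$. $\square$

**Upper bound.** Let $\omega\le3$ be the density of $q_x^\star$ with respect to the marginal law of $S$. The nonnegative measure $o=\frac1n\sum_i\omega(S_i)\delta_{S_i}$ has mean $q_x^\star$. Normalizing it gives feasible weights in (2) and changes each test integral by at most $|o(1)-1|$. If $o=0$, any feasible weights have this property. Optimality in (2) and the triangle inequality give

$$\|\widehat q_x-q_x^\star\|_{\mathcal F_x}\le2\|\widetilde q_x^{\,h}-q_x^\star\|_{\mathcal F_x}+\|o-q_x^\star\|_{\mathcal F_x}+|o(1)-1|.\tag{4}$$

Take an $n^{-2}$-net of $\mathcal F_x$ in sup norm, of polynomial size. All measures in (4) have total variation $O(n)$, so passing to the net costs $O(1/n)$. By Lemma A.1 with $Q=\mathcal S$ and Hoeffding's inequality, the right side is $\lesssim n^{-r}$ w.o.p. The left side never exceeds $2$, so Proposition 3.4 gives the result.

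**Lower bound.** Take $\mathcal Z=[-1,1]$ and $f(s)=s_1-1/2$. Use the loss $zf(s)$ for $p=1$ and $(z-f(s))^2/4$ for $p=2$. For the density $1+g(x)\operatorname{sgn}(s_1-1/2)$, we have $q_x^\star(f)=g(x)/4$. The regrets of any decision under $g(x)$ and $-g(x)$ therefore sum to at least $c|g(x)|^p$.

Let $g$ be a sum of order $h^{-k}$ disjoint smooth bumps, with width of order $h$, height $c_0h^\beta$ and independent random signs. For small $c_0$, these densities belong to $\mathcal P_\beta$. Flipping one sign changes the data law by Kullback–Leibler divergence at most $Cc_0^2nh^{2\beta+k}=Cc_0^2$, and hence by total variation at most $1/2$. At each $x$, apply the two-point testing bound to the bump containing $x$. The average regret is at least $c\int|g|^p\ge cn^{-pr}$. $\square$

### A.3 Proof of Theorem 5.2: Upper Bound

Fix $f\in\mathrm{BL}$.

**The first component.** Let $n_Q$ be the number of observations used in $\mu_Q$. Since $nh^k|Q|\ge nb^k|Q|\ge\log^5n$, Lemma A.1 and Chernoff's bound give, w.o.p. and for every cube,

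$$|Q|/4\le\pi_Q\le2|Q|,\qquad n_Q\ge c\,nb^k|Q|.$$

Let $\bar f$ equal $\mu(f\mid Q)$ on each $Q$. This function is deterministic, is bounded by one, and satisfies $\mu(\bar f)=\mu(f)$. Hence

$$\sum_Q\pi_Q\mu_Q(f)-\mu(f)=(A\widetilde q_x^{\,h}-\mu)(\bar f)+\sum_Q\pi_Q\big[\mu_Q(f)-\mu(f\mid Q)\big].$$

The first term is $\lesssim h^\beta$ w.o.p. by Lemma A.1.

For the second term, condition on the first sample and on the index sets defining the $\mu_Q$. The selected outcomes are then independent, with respective laws $\mu(\cdot\mid Q)$. The term is a sum of independent centered variables whose squared ranges add to at most

$$\sum_Q\frac{d\,\pi_Q^2}{G^2n_Q}\le\frac{C}{G^2nb^k}.$$

Hoeffding's inequality applies. Normalization costs at most $|\sum_Q\pi_Q-1|$, which is $\lesssim h^\beta$ w.o.p. by Lemma A.1. Thus, w.o.p.,

$$|\widehat\mu(f)-\mu(f)|\lesssim h^\beta+(nb^k)^{-1/2-1/d}.\tag{5}$$

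**The second component.** For $Q\in\mathcal Q_j$, we have $h_j\in[h,1]$ and $nh_j^k|Q|=h_j^{-2\beta}\ge1$. Lemma A.1 gives, w.o.p.,

$$\Gamma(\nu)\lesssim\sum_{j=1}^L2^{-j}h_j^{\beta-2}\lesssim h^{\beta-2}+n^{-1/d}.$$

The last step holds because the terms form a geometric sequence, which is bounded by its values at $j=0$ and $j=L$.

Moving the mass of $\nu$ to the centers of $\mathcal Q_L$ does not change $\Gamma$. Therefore $\Gamma(\widehat\nu)\le\Gamma(\nu)$. Telescoping $f$ along the centers of nested dyadic cubes gives

$$|\widehat\nu(f)-\nu(f)|\le C2^{-L}+C\sum_{j=1}^L2^{-j}\sum_{Q\in\mathcal Q_j}|\widehat\nu(Q)-\nu(Q)|\le C\big(2^{-L}+2\Gamma(\nu)\big).\tag{6}$$

**Combining the components.** By (3), (5) and (6), w.o.p.,

$$|\widehat q_x(f)-q_x^\star(f)|\lesssim h^\beta+(nb^k)^{-1/2-1/d}+b^2h^{\beta-2}+b^2n^{-1/d}.$$

By (1), the first and third terms are at most $n^{-r}$, and the fourth is at most $n^{-a}$. The second equals $n^{-a}$ if $b=b_\star$ and is at most $n^{-r}$ if $b=h$. A union bound over an $n^{-2}$-net of $\mathcal F_x$, followed by Proposition 3.4, completes the proof. $\square$

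### A.4 Proof of Theorem 5.2: Lower Bound

Fix a blind generator, and define

$$\rho=\sup_{q^\star}\ \sup_{f\in\mathrm{BL}}\mathbb E\big|\widehat q_X(f)-q_X^\star(f)\big|,$$

where $q^\star$ ranges over the model class under consideration.

**Lemma A.2.** *The generator's worst-case expected regret is at least $\rho^2/4$ over $\mathcal L_2$, and at least $\rho/(8\log(4/\rho))$ over $\mathcal L_1$.*

*Proof.* Fix $q^\star$ and $f$. Take $\mathcal Z=[-1,1]$ and put $e=\widehat q_X(f)-q_X^\star(f)$. The loss $(z-f(s))^2/4$ belongs to $\mathcal L_2$ and has regret $e^2/4$. Jensen's inequality gives the first claim.

Let $R$ be the worst-case regret over $\mathcal L_1$. For $0<t\le2$, the loss $z(f(s)-q_x^\star(f)-t)/4$ belongs to $\mathcal L_1$ and has regret $t/2$ whenever $e>t$. Using $-f$ as well gives $\mathbb P(|e|>t)\le4R/t$. Hence $\mathbb E|e|\le\rho/2+4R\log(4/\rho)$. Take the supremum over $q^\star$ and $f$. $\square$

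**The hard laws.** Define the unit vector

$$\Phi(x)=k^{-1/2}(\cos2\pi x_j,\ \sin2\pi x_j)_{j\le k}\in\mathbb R^{2k}.$$

Fix smooth functions $\sigma$ and $\psi$, compactly supported in $(0,1)^d$, such that

$$|\sigma|\le1,\quad\int\sigma=0,\quad0\le\psi\le1,\quad\kappa:=\int\psi>0,\quad\sigma=1\text{ on }\operatorname{supp}\psi.$$

Divide $\mathcal S$ into $M=\delta^{-d}$ cells of side $\delta$. Let $\sigma_Q$ and $\psi_Q$ be the copies of $\sigma$ and $\psi$ obtained by mapping the unit cube onto the cell $Q$. Give each cell a type $\theta_Q$ in the grid $\Theta=\{0,\eta/J,\dots,\eta\}^{2k}$, and set

$$q^\theta(s\mid x)=1+\sum_Q\sigma_Q(s)\langle\theta_Q,\Phi(x)\rangle.\tag{7}$$

There is a constant $\eta_0\le1$ such that all these densities belong to $\mathcal P_\beta$ when $\eta\le\eta_0$.

**Lemma A.3.** *Let $J$ and $1/\delta$ be positive integers, let $0<\eta\le\eta_0$, and suppose that $\lambda:=n\delta^d\le1/\log n$. If the model class contains the laws (7), then*

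$$\rho\ge\min\Big\{\frac{c\,n^{-a}}{\log^2n},\ \ \delta\big[c\,b_\star^2(\eta/44)^{2kJ}-n\lambda^J\big]\Big\},$$

*where $c$ does not depend on $\delta$, $J$ or $\eta$.*

*Proof.* Write $b=b_\star$. Draw the types independently and uniformly from $\Theta$. Expectations now include this prior. Every cell has conditional probability $1/M$, so the cells containing $S_1,\dots,S_n$ are independent, uniform, and independent of the contexts.

*Step 1: a test function with mean zero.* Consider the Lagrange basis on the nodes $0,\eta/J,\dots,\eta$. On $[-1,1]$, its $i$-th polynomial is bounded by $(2J/\eta)^J/(i!(J-i)!)$. These bounds sum to at most $(4e/\eta)^J$.

Take tensor products, evaluate at $-\Phi(x)$, and multiply by $|\Theta|\le2^{2kJ}$. This gives functions $\tau_x:\Theta\to\mathbb R$ such that, for uniform $\vartheta\in\Theta$ and every polynomial $P$ of degree at most $J$,

$$\mathbb E[\tau_x(\vartheta)P(\vartheta)]=P(-\Phi(x)),\qquad\sum_{\vartheta\in\Theta}\sup_x|\tau_x(\vartheta)|\le H:=(8e/\eta)^{2kJ}.\tag{8}$$

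Let $F_x=\sum_Q\tau_x(\theta_Q)\psi_Q$. Since $\sigma_Q=1$ on the support of $\psi_Q$, identity (8) gives

$$\mathbb E\,q_x^\theta(F_x)=\kappa\,\mathbb E\big[\tau_x(\vartheta)(1+\langle\vartheta,\Phi(x)\rangle)\big]=\kappa(1-\|\Phi(x)\|^2)=0.$$

We can also write $F_x=\sum_\vartheta\tau_x(\vartheta)g_\vartheta$, where $g_\vartheta=\sum_{Q:\theta_Q=\vartheta}\psi_Q$. Given the types, $c\delta g_\vartheta$ is a fixed member of $\mathrm{BL}$. The definition of $\rho$ therefore yields

$$\mathbb E\,\widehat q_X(F_X)\le CH\rho/\delta.\tag{9}$$

*Step 2: the generator must concentrate its mass.* The likelihood factorizes as $\prod_QP_Q(\theta_Q)$, where

$$P_Q(\vartheta)=\prod_{i:S_i\in Q}\big(1+\sigma_Q(S_i)\langle\vartheta,\Phi(X_i)\rangle\big).$$

Let $\mathcal E$ be the event that no cell contains more than $J$ outcomes. Then $\mathbb P(\mathcal E^c)\le M\lambda^{J+1}=n\lambda^J$. Define

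$$u(x,y)=1-|\langle\Phi(x),\Phi(y)\rangle|,\qquad V_Q=\prod_{i:S_i\in Q}u(X,X_i),$$

with $V_Q=1$ for an empty cell. On $\mathcal E$, each $P_Q$ has degree at most $J$, and its factors lie in $[1/2,3/2]$ on $\Theta$. Bayes' rule and (8) give

$$\mathbb E[\tau_X(\theta_Q)\mid\mathcal D,X]=\frac{P_Q(-\Phi(X))}{|\Theta|^{-1}\sum_\vartheta P_Q(\vartheta)}\ge2^{-J}V_Q\ge0.$$

Thus no placement of mass can make a negative contribution to the posterior mean of $\widehat q_X(F_X)$ on $\mathcal E$. The generator's output is independent of the types given $(\mathcal D,X)$, and $|F_X|\le H$. Hence (9) implies

$$\mathbb E\Big[1_{\mathcal E}\sum_QV_Q\,\widehat q_X(\psi_Q)\Big]\le2^JH\big(C\rho/\delta+n\lambda^J\big).\tag{10}$$

Let $W$ be the union of the cells with $V_Q\le b^2$, and let $\Psi=\sum_Q\psi_Q$. Since $q_x^\theta(\Psi)\ge\kappa/2$ and $c\delta\Psi\in\mathrm{BL}$, we have $\mathbb E\,\widehat q_X(\Psi)\ge\kappa/2-C\rho/\delta$. On the other hand,

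$$\widehat q_X(\Psi)\le\widehat q_X(W)+b^{-2}1_{\mathcal E}\sum_QV_Q\,\widehat q_X(\psi_Q)+1_{\mathcal E^c}.$$

Together with (10), these inequalities give

$$\mathbb E\,\widehat q_X(W)\ge\kappa/2-C\,2^JHb^{-2}\big(\rho/\delta+n\lambda^J\big).$$

Note that $2^JH\le(44/\eta)^{2kJ}$. If the subtracted term is at least $\kappa/4$, the second bound in the lemma follows. We may therefore assume that

$$\mathbb E\,\widehat q_X(W)\ge\kappa/4.\tag{11}$$

*Step 3: $W$ contains few cells.* We have $\langle\Phi(x),\Phi(y)\rangle=k^{-1}\sum_j\cos2\pi(x_j-y_j)$. It follows that $u(x,y)$ is at least a constant times the squared distance from $y$ to $\{x,\ x+(\frac12,\dots,\frac12)\}$. Hence $\mathbb P(u(x,X_1)\le t)\le Ct^{k/2}$.

Put $\gamma=k/2-1/\log n$. Integrating this tail bound gives $\mathbb E\,u(x,X_1)^{-\gamma}\le C\log n$. Also $b^{2\gamma}\le e^2b^k$, because $b\ge1/n$.

Let $N$ be the number of cells in $W$, all of which are nonempty. Sum over the possible sets of observations in a cell and apply Markov's inequality to $V_Q^{-\gamma}$. This gives

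$$\mathbb EN\le M\sum_{j\ge1}\binom njM^{-j}\,b^{2\gamma}(C\log n)^j\le CMb^k\big(e^{C\lambda\log n}-1\big)\le Cnb^k\log n.$$

Choose $N_0=C'nb^k\log n$ so that $\mathbb P(N>N_0)\le\kappa/16$.

*Step 4: a concentrated law has large quadrature error.* Let $G$ be the smallest integer with $\frac32\,3^dN_0G^{-d}\le\kappa/16$. Since $N_0=o(n)$ and $n\le M$, we have $G\le1/\delta$. The functions

$$\Lambda_v(s)=\prod_{l=1}^d(1-|Gs_l-v_l|)_+,\qquad v\in\{0,\dots,G\}^d,$$

form a partition of unity on $\mathcal S$. Each has integral at most $G^{-d}$, and at most $3^d$ of them are nonzero on any one cell.

Put $y_v=(\widehat q_X-q_X^\theta)(\Lambda_v)$. On $\{N\le N_0\}$, sum $y_v$ over those $v$ for which $\Lambda_v$ does not vanish on $W$. The Cauchy–Schwarz inequality gives

$$\sqrt{3^dN_0}\,\|y\|_2\ge\widehat q_X(W)-\kappa/16.$$

By (11) and the choice of $N_0$, we obtain $\mathbb E\|y\|_2\ge\kappa/(8\sqrt{3^dN_0})$.

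For any signs $\xi_v$, the function $(2G\sqrt d)^{-1}\sum_v\xi_v\Lambda_v$ belongs to $\mathrm{BL}$. Draw the signs uniformly and independently of everything else. Khintchine's inequality, $\mathbb E_\xi|\sum_v\xi_vy_v|\ge\|y\|_2/\sqrt2$, and (1) yield

$$\rho\ge cG^{-1}N_0^{-1/2}\ge c\,(nb^k\log n)^{-1/2-1/d}\ge c\,n^{-a}/\log^2n.\qquad\square$$

**Completing the proof.** Apply Lemma A.3 with

$$\eta=\eta_0,\qquad1/\delta=\big\lceil(ne^{\sqrt{\log n}})^{1/d}\big\rceil,\qquad J=\lceil3\sqrt{\log n}\rceil.$$

Then $\lambda\le e^{-\sqrt{\log n}}$ and $n\lambda^J\le n^{-2}$. Since $b_\star^2\ge n^{-2/5}$, the subtracted term in the lemma is negligible. Therefore

$$\rho\ge n^{-1/d}b_\star^2\,e^{-C\sqrt{\log n}}=n^{-a}e^{-C\sqrt{\log n}}.$$

Lemma A.2 gives $\mathfrak R^{\rm blind}_{n,p}\ge n^{-pa}e^{-C\sqrt{\log n}}$. Theorem 5.1 gives $\mathfrak R^{\rm blind}_{n,p}\ge\mathfrak R^{\rm aware}_{n,p}\ge cn^{-pr}$. Together these prove the lower bound. $\square$

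### A.5 Proof of Corollary 5.3

For $\eta=c_1\delta^\beta$ with a small constant $c_1$, the laws (7) satisfy the joint Hölder constraint. Take $J=1$ and $1/\delta=\lceil n^{3/d}\rceil$, so that $n\lambda\le1/n$. Then

$$b_\star^2(\eta/44)^{2k}\ge c\,n^{-2/(k+4)-6k\beta/d}.$$

This dominates $1/n$ when $d>10k\beta$. Since $a\le2/(k+4)+1/d$, Lemma A.3 gives $\rho\ge c\,n^{-2/(k+4)-(6k\beta+3)/d}$. Apply Lemma A.2, using $6k\beta+3<8k\beta$ to absorb the logarithm. The last assertion follows from Theorem 5.1 and $r>2/(k+4)$. $\square$

### A.6 Proof of Theorem 5.4

**Part 1.** Write $q_x^\star=\mu_0+\sum_jx_j\mu_j$. Orthonormality of $1$ and the coordinates of $X$ shows that $(1+\langle X_i,x\rangle)f(S_i)$ has mean $q_x^\star(f)$. For $|f|\le1$, its second moment is at most $k+1$.

The marginal law of $S$ is $\mu_0=(q_x^\star+q_{-x}^\star)/2$. The ratio $\omega$ used in (4) therefore satisfies $\omega\le2$ and $\mathbb E\,\omega(S)^2\le2$. There are only two tests, so (4) gives

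$$\mathbb E\|\widehat q_x-q_x^\star\|_{\mathcal F_x}\le2\sqrt{\frac{2(k+1)}n}+\frac2{\sqrt n}+\frac1{\sqrt n}\le7\sqrt{\frac kn}.$$

Regret is at most twice the discrepancy.

**Part 2.** Write an outcome as $(y,\sigma)\in\{\pm1\}^k\times\{\pm1\}$. For each label $y$, draw $\theta_y$ independently and uniformly from the $2k$ signed coordinate vectors of $\mathbb R^k$. Define

$$f_x(y,\sigma)=\sigma\langle\theta_y,x\rangle\in\{\pm1\},\qquad q_x^\star(\{(y,\sigma)\})=2^{-k-1}\big(1+f_x(y,\sigma)\big).$$

This law is affine. Its label is uniform and independent of $x$, and $f_x=1$ almost surely.

Let action $1$ have loss $(1-f_x)/2$ and action $0$ have loss $1/4$. Action $1$ has true risk zero. The solver can select it only if $\widehat q_x(f_x)\ge1/2$.

Given the data, the type of an unobserved label has mean zero. A label observed exactly once, at $(X_i,\sigma_i)$, has posterior mean type

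$$\mathbb E\big[\theta_y(1+\sigma_i\langle\theta_y,X_i\rangle)\big]=\sigma_iX_i/k,$$

where the expectation is over the prior. Some label repeats with probability at most $n^22^{-k-1}$. The sub-Gaussian maximal inequality now gives

$$\mathbb E\,\widehat q_X(f_X)\le\frac{\mathbb E\max_i|\langle X_i,X\rangle|}{k}+n^22^{-k-1}\le\sqrt{\frac{2\log(2n)}k}+n^22^{-k-1}.$$

The condition $2n\le e^{k/50}$ forces $k\ge35$ and makes the two terms at most $1/5$ and $1/20$. Markov's inequality for the nonnegative variable $1+\widehat q_X(f_X)$ gives

$$\mathbb P\big(\widehat q_X(f_X)\ge1/2\big)\le5/6.\tag{12}$$

The regret averaged over tables is therefore at least $\frac16\cdot\frac14=\frac1{24}$, and some table has at least this regret. $\square$

### A.7 Proof of Corollary 5.5

A pseudorandom function family is efficiently computable from a short key. No polynomial-time oracle algorithm distinguishes it from a uniformly random function with nonnegligible advantage. Use such a family for the table $y\mapsto\theta_y$, whose entries have $\log_2(2k)$ bits.

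With oracle access to the table, one can sample the data and a test context, run the generator, and check the event in (12), all in polynomial time. Under a random key, that event therefore has probability at most $5/6+o(1)$. Some key gives regret at least $1/24-o(1)$. Circuits containing this key sample the law and evaluate the loss. $\square$

## Appendix B. Limitations

The lower bounds are worst-case statements over pairs of a law and a loss, and they require a rich class of possible losses. As noted in Section 5.1, a fixed finite-dimensional family has no polynomial gap. The results therefore do not explain the gains on the mean–CVaR benchmarks of [1]. They also assume a solver that minimizes expected loss under the generated law. A solver with access to the training data could apply (2) itself.

Theorem 5.2 determines the exponent but leaves a subpolynomial factor open. It assumes uniform periodic contexts, a known $\beta$, and no smoothness in the outcome. For jointly smooth densities, we prove a polynomial separation in high dimension but do not determine the exact exponent.

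Finally, the aware upper bounds use query-specific weights, exact minimization of the flow-matching loss and exact integration. They do not analyze the gradient-norm weights of DW-FM or the training of a particular network.
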